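# A Polynomial-Time Polylog(mC)-Approximation for the Single-Origin Min-Toll-Booth Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The min-toll-booth problem asks for tolls that turn a prescribed flow into a Nash flow while minimizing the number, or total weight, of tolled arcs. We consider homogeneous players with a common origin in an arbitrary directed network with $m$ arcs. If the latencies at the prescribed flow are integers of size at most $C$, we give a randomized polynomial-time algorithm with approximation factor $(\log m)^{O(1)}\log(C+2)$. The same guarantee holds for deleting arcs to destroy all negative cycles when arc-costs are integers of size at most $C$. For the minimum length-bounded cut problem with unit lengths, it improves the known factor $O(n^{2/3})$ to a polylogarithmic one. The algorithm rounds a convex relaxation that it extends adaptively.

## 1 Introduction

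Tolls can steer selfish traffic towards a desired routing, but every tolled road needs equipment. Harks, Schäfer and Sieg [10] showed that minimizing the number of tolled roads is APX-hard for one commodity. For many commodities it is at least as hard as directed multicut. Their approximation factor depends on the largest toll in an optimal solution, a quantity they could not bound. We show that for a single origin, a factor polylogarithmic in the network size and the latencies is achievable in polynomial time.

**Network Toll Problems.** Let $G=(V,A)$ be a directed network with $n$ vertices and $m$ arcs. Fix a feasible flow $f$, and let $c_a\ge0$ be the latency of arc $a$ under $f$. Players are *homogeneous*: under tolls $\tau\ge 0$, everybody perceives cost $c_a+\tau_a$ on $a$. The tolls are *$f$-inducing* if every flow-carrying path is a shortest path for these costs.

Given weights $w_a\ge0$, the *min-toll-booth problem (MTB)* asks for $f$-inducing tolls whose support has minimum weight. We assume that inducing tolls exist, as they do for optimal flows under standard latency functions.

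In the *negative cycle deletion problem (NCD)*, arcs have costs $c_a\in\mathbb Z$ and weights $w_a\in\mathbb Q_{\ge 0}\cup\{\infty\}$. We seek a minimum-weight arc set meeting every negative cycle, and assume that the optimum is finite.

**Our Results.**

**Theorem 1.** *There is a randomized algorithm that, given an NCD instance with costs at least $-C$, computes a $(\log m)^{O(1)}\log(C+2)$-approximate solution in expected polynomial time.*

**Corollary 1.** *The same guarantee holds for*

1. *MTB with homogeneous players, a common origin, and $c_a\in\{0,\dots,C\}$;*
2. *the minimum $C$-length bounded cut problem with non-negative integer lengths and arbitrary capacities.*

The exponents in the approximation factor and the running time are large, and we make no claim of practicality. We do not know whether the factor $\log(C+2)$ can be removed.

**Related Work.** MTB goes back to Hearn and Ramana [11]. Basu, Lianeas and Nikolova [4] proved APX-hardness for optimal single-commodity flows with linear latencies, and solved the series-parallel case. Single-commodity MTB contains the length-bounded cut problem [10]. For that problem, Baier et al. [2] gave an $O(n^{2/3})$-approximation with unit lengths and a matching gap for the natural LP. Lee [12] excluded every constant factor under the Unique Games Conjecture. Bérczi et al. [5] studied the parameterized complexity of NCD.

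We use several known ideas:

- local distributions [15], round-or-cut [6], and generating only the parts of a hierarchy that a rounding algorithm reads [8];
- exponential shifts [14], matrix entropy as a regularizer [1], and Bregman clustering [3];
- cost scaling [7] and padded directed ball growing [9, 13].

## 2 Path-Raising with a Single Origin

We specialize the compact formulation of [10]. Discard all vertices that are unreachable from the origin, and let $\bar A$ be the set of flow-carrying arcs. For every $a=uv\in\bar A$, add an arc $vu$ of cost $-c_a$ and weight $\infty$.

**Proposition 1.** *A set $Z\subseteq A$ contains the support of some $f$-inducing tolls iff it meets every negative cycle of the augmented network.*

*Proof.* Given inducing tolls, the tolled distances $\pi$ from the origin satisfy $\pi(v)-\pi(u)\le c_{uv}$ outside $Z$ and $\pi(v)-\pi(u)\ge c_{uv}$ on $\bar A$. Such a potential exists iff no negative cycle avoids $Z$. Conversely, given such a $\pi$, set $\tau_{uv}=(\pi(v)-\pi(u)-c_{uv})_+$. Then $\pi$ is feasible for $c+\tau$ and tight on $\bar A$. □

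For length-bounded cuts, add an undeletable arc of cost $-(C+1)$ from the sink to the source. Thus Theorem 1 implies Corollary 1.

A function $p$ *violates* an arc $uv$ with respect to lengths $\ell$ if $p(v)-p(u)>\ell_{uv}$. Our main tool approximates an average of functions by a single function that violates few arcs.

**Theorem 2.** *Consider a digraph with at most $n$ vertices and at most $n$ arcs, weights $w_a\in\{1,\dots,n\}$ and lengths $\ell_a\ge1/n$. Let $\varepsilon\in[1/n,1)$, $\varphi^\circ\in[0,1]^V$ and $x^\circ\in[0,1]^A$. There are $\beta,R=(\log n/\varepsilon)^{O(1)}$ such that in expected polynomial time we can compute one of the following.*

*(a) A function $f$ with $\|f-\varphi^\circ\|_\infty\le\varepsilon$. The arcs it violates with respect to $\beta\ell$ have weight at most $R(w\cdot x^\circ+1/n)$.*

*(b) A semidefinite description, with auxiliary variables, of a convex set $Q$. It contains $(p,x)$ whenever $p\in[0,1]^V$, $x\ge0$, and $x_a\ge1$ on all arcs violated by $p$ with respect to $\ell$. It contains no point within $\ell_\infty$-distance $n^{-3}$ of $(\varphi^\circ,x^\circ)$.*

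As is customary for semidefinite methods, we describe convex programs as being solved exactly. All variables are bounded and all tolerances below are inverse polynomial, so the precision of the ellipsoid method suffices.

## 3 Rounding Potentials

This section proves Theorem 2. We approximate the target function by a maximum of simpler functions. Each of these splits into a part of small range and a part of small mass, and both parts are rounded recursively. The recursion is recorded in a tree of *gates*. A backtracking search finds a tree of polynomial size together with a fractional solution that fits it.

**Parameters.** We may assume that $n$ is large. For sufficiently large constants $c_0\ll c_1\ll c_2$, put

$$\gamma=\frac1{c_1\ln n},\quad B=\Big(\frac{\ln n}{\varepsilon}\Big)^{c_2},\quad T=B^3,\quad P=B^{12},\quad \sigma=\frac{8B^{-7}}{\gamma},$$

$$h^*=\Big\lceil c_0\Big(1+\frac{\ln n}{\ln B}\Big)\Big\rceil,\qquad t^*=100(h^*+2).$$

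Then $\gamma t^*\le1/4$ and $P^{t^*}=n^{O(1)}$. Replace each function $p$ by $\lfloor n^2p\rfloor$, and $\ell$ by $n^2\ell+1\le2n^2\ell$. From now on the functions $p$ are integral.

### 3.1 Local Measures and Gates

A *local measure* $\mu$ of *range* $s$ specifies, for every set of at most three vertices, a finite measure on the integer assignments $p$ with values in $[0,s]$. These measures agree on intersections, and their common mass is $|\mu|$. We also require the matrix $K(u,v)=\int\min\{p(u),p(v)\}\,d\mu$ to be positive semidefinite. Define

$$\varphi(v)=K(v,v),\qquad d(u,v)=\int(p(v)-p(u))_+\,d\mu=K(v,v)-K(u,v).$$

Let $x_a$ be the mass of the assignments that violate $a$. Then $d$ satisfies the triangle inequality, and

$$d(u,v)\le|\mu|\,\ell_{uv}+s\,x_{uv}\quad\text{for every arc }uv.\tag{1}$$

Call $\Psi$ *$L$-Lipschitz* if $\Psi(v)-\Psi(u)\le L\,d(u,v)$ for all $u,v$. The mean $\varphi$ is 1-Lipschitz.

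Let $\lambda$ be a distribution on $V$. Draw $q\sim\lambda$ and replace $p$ by $(p(q)-p(\cdot))_+$. The part with $p(q)>s/T$ defines the pair marginals of the *$(\lambda,X)$-child*, which has range $s$. The remainder defines those of the *$(\lambda,Y)$-child*, which has range $s/T$. Children live on the reversed digraph, and we identify each arc with its reversal. We have

$$\varphi^X(v)+\varphi^Y(v)=\mathbb E_\lambda d(v,q),\qquad x^X+x^Y\le x,\qquad |\mu^X|\le \frac Ts\,\mathbb E_\lambda\varphi(q),\qquad|\mu^Y|\le|\mu|.\tag{2}$$

A *name* is a finite sequence of symbols $(\lambda,X)$ or $(\lambda,Y)$. We maintain a growing, prefix-closed *store* of names. A local measure with name $\nu$ is *admissible* if local measures can be attached to all stored extensions of $\nu$ so that each has the pair marginals of the indicated child of its predecessor.

Admissibility is a semidefinite constraint of size polynomial in $n$ and the size of the store. It is preserved by non-negative scaling. Every true measure on functions is admissible.

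**Gates.** A gate $g$ has a name, a range $s$, an index $j\ge1$, a slope $L$, a mass bound and a birth time $h$. Its variables are an admissible local measure obeying the mass bound, and an $L$-Lipschitz *target* $\Psi$. We write

$$\Delta=B^{-9-j}s,\qquad W=\Delta/\sqrt B,\qquad L'=L+\gamma .$$

The root has the empty name, $s=n^2/\sigma$, $j=L=1$, mass bound 1, $h=0$ and $\Psi=\varphi$. Its assignments take values at most $n^2$, and we require

$$\|\varphi-n^2\varphi^\circ\|_\infty\le\varepsilon n^2/2,\qquad x\le x^\circ+n^{-3}.\tag{3}$$

Gates with $h>h^*$ are *leaves*. Every other gate will be *expanded* using a possibly empty family of *cells* $S$ with distributions $\lambda_S$. This creates the following child gates, all with birth time $h+50j$.

- For each cell there are gates $X_S$ and $Y_S$, of ranges $s$ and $s/T$, with new measures. Their names extend that of $g$ by $(\lambda_S,X)$ and $(\lambda_S,Y)$, and are added to the store. They have index $\max\{j-1,1\}$, slope 1, and $L'$ times the mass bound of $g$. Their targets are their own means.
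- A *successor* $g^+$ shares the name, range, measure and mass bound of $g$. It has index $j+1$, slope $L'$ and a new target $\Psi^+$.

Introduce variables $b_S\ge-2s$ and put

$$\chi_S=\varphi^{Y_S}+\varphi^{X_S}/T,\qquad F_S=b_S-\chi_S,\qquad y_S=(F_S-\Psi^++3W)_+/W.$$

Expansion imposes these convex constraints:

- **(G1)** $x^{Y_S}+x^{X_S}/T\le L'x$.
- **(G2)** $F_S\le\Psi+\Delta-\gamma\chi_S/2$ and $|\Psi^+-\Psi|\le2\Delta$.
- **(G3)** $F_S$ and $\Psi^+$ are $L'$-Lipschitz.
- **(G4)** $\sum_Sy_S(v)^2\le P^j$ for every $v$.

Thus $\Psi$ is close to $\max\{\Psi^+,\max_SF_S\}$. The successor takes over where no cell is high enough or too many cells compete. The tree has depth at most $t^*$. Hence all slopes and mass bounds lie in $[1,2]$, and all targets lie in $[-s,3s]$.

**Loads and Relevance.** The *load* of $v$ at $g$ is

$$m_g(v)=\kappa_g\sum_{a\ni v}w_ax_a+\iota_g .$$

At the root, $(\kappa,\iota)=(1,n^{-3})$. The pair $(\kappa,\iota)$ becomes $(\kappa/(TL'),\iota/2)$ at $X_S$, $(\kappa/L',\iota/2)$ at $Y_S$, and $P^j(\kappa,\iota)$ at $g^+$. By (G1),

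$$m_{X_S}+m_{Y_S}\le m_g,\qquad m_{g^+}=P^jm_g.\tag{4}$$

All loads lie between $n^{-O(1)}$ and $n^{O(1)}$. Let $\bar m$ be the upper bound on the root loads given by (3). Its sum is at most $k:=2w\cdot x^\circ+3/n$.

The search computes solutions $M_0,M_1,\dots$. We define *relevance at time $t$* from $M_t$. Every vertex is relevant at the root. A vertex $v$ that is relevant at $g$ is

- relevant at $X_S$ and $Y_S$ if $y_S(v)\ge1+\gamma t$;
- relevant at $g^+$ if $y_S(v)\le5-\gamma t$ for all $S$.

In the first case (G2) gives $\chi_S(v)\le8\Delta/\gamma$. Consequently, at every gate,

$$\varphi(v)\le\sigma s\quad\text{for all relevant }v.\tag{5}$$

Set $\omega_g^t(v)=e^{-\gamma t}m_g(v)$ if $v$ is relevant at $g$, and $\omega_g^t(v)=0$ otherwise. We write $|\omega|=\sum_v\omega(v)$.

### 3.2 Choosing the Cells

**Lemma 1.** *Let $U$ have positive weights $\omega$, and let $\Omega=2|\omega|/\min\omega$. Suppose $r(q,v)\le r(v,v)$ for all $q,v\in U$. Let $\varrho>0$ and $\zeta\in(0,1)$. In time polynomial in $\Omega$ and $1/\zeta$, one can find a partition of $U$ into cells $S$, distributions $\lambda_S$ on $U$, and numbers $o_S$ with the following properties. Write $F^\circ_S(v)=\mathbb E_{q\sim\lambda_S}r(q,v)+o_S$, and let $S(v)$ be the cell containing $v$.*

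1. *$|o_S|\le\Delta_0$ and $F^\circ_{S(v)}(v)\ge r(v,v)-\Delta_0$, where $\Delta_0=O(\varrho\zeta^{-1}\ln^3\Omega)$.*
2. *The set $N_S=\{v\notin S:F^\circ_S(v)\ge F^\circ_{S(v)}(v)-\varrho\}$ has weight at most $\zeta\omega(S)$.*
3. *$\sum_S\omega(S)\lambda_S(q)\le4\omega(q)$ for all $q$.*

*Proof.* Normalize $|\omega|=1$. Let $\theta=6\varrho/\zeta$, $\Theta=2\theta(\ln\Omega+2)$ and $r_v=r(\cdot,v)$. For $\delta\in\mathbb R^U$ define

$$\Phi(z)=\Theta\ln\sum_qe^{z_q/\Theta+\delta_q},\qquad G_v=\nabla\Phi(r_v).$$

Each $G_v$ is a distribution on $U$.

*Balancing.* Let $l=\lceil3\ln\Omega\rceil$. Choose $\delta\in[-l\ln\Omega,0]^U$ to minimize

$$\sum_v\omega(v)\Phi(r_v)/\Theta-2\sum_q\omega(q)\delta_q .$$

By optimality, $\sum_v\omega(v)G_v(q)$ is at least $2\omega(q)$ if $\delta_q<0$. It is at most $2\omega(q)$ if $\delta_q>-l\ln\Omega$.

Let $U_i=\{q:\delta_q\le-i\ln\Omega\}$. If $q\in U_i$ and $v\notin U_{i-1}$, then $G_v(q)\le1/\Omega\le\omega(q)/2$. Hence $2\omega(U_i)\le\omega(U_{i-1})+\omega(U_i)/2$ for $i\ge1$. It follows that $U_l=\emptyset$, and so

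$$\sum_v\omega(v)G_v(q)\le2\omega(q)\quad\text{for all }q.\tag{6}$$

Also, $\Phi(r_v)\ge r(v,v)-\Theta l\ln\Omega$.

*Clustering.* Let $\bar r_S$ be the weighted average of $r_v$ over $S$. Put $\lambda_S=\nabla\Phi(\bar r_S)$ and

$$F^\circ_S(v)=\Phi(\bar r_S)+\langle\lambda_S,r_v-\bar r_S\rangle+\theta\ln\omega(S).$$

Then $o_S=\Theta\,\mathbb E_{\lambda_S}[\delta_q-\ln\lambda_S(q)]+\theta\ln\omega(S)$, which obeys the claimed bound.

Starting from singletons, we increase

$$J=\sum_S\omega(S)\big(\Phi(\bar r_S)+\theta\ln\omega(S)\big)$$

by two kinds of moves. Their gains are bounded from below by replacing $\Phi$ with its old tangents and using the convexity of $u\ln u$.

- If $u=\omega(N_S)/\omega(S)>\zeta$, move $N_S$ into $S$. This gains at least
$$-\varrho\,\omega(N_S)+\theta\omega(S)\big((1+u)\ln(1+u)-u\big)\ge\varrho\,\omega(N_S).$$
- If $F^\circ_{S(v)}(v)<\Phi(r_v)+\theta\ln\omega(v)-2\theta$, make $v$ a singleton. This gains at least $\theta\omega(v)$.

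By Jensen's inequality, $J$ can rise by at most $\theta\ln\Omega$ in total. So the process stops after polynomially many moves, and then properties 1 and 2 hold.

As the second move is unavailable, the average of $\Phi(r_v)$ over $S$ exceeds $\Phi(\bar r_S)$ by at most $\Theta/2$. Therefore $\lambda_S(q)$ is at most $e^{1/2}$ times the weighted geometric mean of $G_v(q)$ over $v\in S$. This is at most twice the arithmetic mean. Property 3 follows from (6). □

### 3.3 The Search

The search maintains a convex feasible set $\Pi_t$ and a convex objective $\Gamma_t$. Initially, $\Pi_0$ describes the root and $\Gamma_0=0$. Admissibility always refers to the current store.

Each gate has three *stages*, except that a leaf has only the first two. A stage has a start time, vertex weights and a convex *feature* for each vertex.

| Stage | Start | Weight of $v$ at time $t$ | Feature |
|---|---|---|---|
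| first | $h$ | $\omega^t_{\mathrm{parent}}(v)$ if $v$ is relevant at $g$, else $0$ | $-\ln m_g(v)$ |
| second | $h+10j$ | $\omega_g^t(v)$ | $0$ |
| third | $h+33j$ | $\omega_g^t(v)$ | $\sum_Sy_S(v)^2$ |

The first stage of the root has weights $\bar m$. All weights of a stage $b$ are zero before its start time $h_b$. Every feature has values in an interval of length at most $P^j$.

A vertex is *fresh* at stage $b$ and time $t$ if its weight is larger than at time $t-1$. Let $\mathrm{fr}_b^t$ be the total weight of the fresh vertices.

**Procedure SEARCH$(t)$.** Repeat the following steps.

1. If $\Pi_t$ is empty, return. Otherwise let $M_t$ minimize $\Gamma_t$ over $\Pi_t$. If $t=t^*$, stop the entire search with success.

2. Obtain $\Pi_{t+1}$ and $\Gamma_{t+1}$ from $\Pi_t$ and $\Gamma_t$ by these additions.

   (a) Add the constraint $\Gamma_t\le\Gamma_t(M_t)+kP^{-t}$.

   (b) For every stage $b$ and fresh vertex $v$, add its feature to the objective. The coefficient is $P^{-h_b-j}$ times the weight of $v$.

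   (c) *Open* each non-leaf gate with $t=h+20j$. Put $\hat\omega=\omega_g^t$. If $\hat\omega\ne0$, form the matrix with entries $\sqrt{\hat\omega(u)\hat\omega(v)}\,K(u,v)/(2s|\hat\omega|)$. Extend it by one diagonal entry to a matrix $\rho$ of trace 1, and add to the objective
   $$P^{-t}\Big(|\hat\omega|\operatorname{tr}(\rho\ln\rho)+\sum_v\hat\omega(v)(\Psi(v)/s)^2\Big).\tag{7}$$

   (d) Expand each non-leaf gate with $t=h+32j$. To get its cells, apply Lemma 1 to the support of $\omega_g:=\min\{\hat\omega,\omega^t_g\}$. Use $r(q,v)=\Psi(q)-L'd(v,q)$ evaluated at $M_t$, $\varrho=14W$ and $\zeta=\gamma/10^4$. Note that $\Delta_0\le\Delta$. For $v$ in this support, let $S^*(v)$ maximize $F_S^\circ(v)$, and define the convex function
   $$E_g(v)=\sum_{S\ne S^*(v)}y_S(v)^2+P^j\Big(3-\frac{F_{S^*(v)}(v)-\Psi^+(v)}W\Big)_+ .$$
   Add the constraint
   $$\sum_{g\text{ expanded at time }t}\ \sum_v\omega_g(v)E_g(v)\le\gamma k.\tag{8}$$

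3. Call SEARCH$(t+1)$. When it returns, undo Step 2, but keep all stored names.

For a convex function, the *gap* from $M_t$ to $M$ is its increase minus its directional derivative at $M_t$ along $M-M_t$. Gaps are non-negative. Since $M_t$ is a minimizer and the store only grows,

$$\text{the gaps of all terms of }\Gamma_t\text{ sum to at most }kP^{-t}\text{ for every }M\in\Pi_t\text{ satisfying 2(a)}.\tag{9}$$

**Lemma 2.** *Throughout the search, $z_t:=\sum_bP^{t-h_b}\mathrm{fr}^t_b\le9k$. Moreover, $\sum_{g\in\mathcal A}|\omega^t_g|\le2k$ for every antichain $\mathcal A$ of gates.*

*Proof.* We first bound the growth of loads. Consider an expanded gate $g$ and a relevant vertex $v$. Let $\xi_g(v)$ be the number of cells beyond the first at whose gates $v$ is relevant, plus $P^j$ if $v$ is relevant at $g^+$. By (G4), $\xi_g(v)\le2P^j$. On the support of $\omega_g$ we have $\xi_g\le E_g$.

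Put $\Xi_t=\sum_{g,v}\omega_g^t(v)\xi_g(v)$. By (4), every antichain has weight at most $k+\Xi_t$.

If $v$ has not been fresh at the second stage of $g$ since $g$ was opened, then $\omega_g^t(v)\le\omega_g(v)$. Otherwise $\omega^t_g(v)$ is at most its weight when it was last fresh. That time is more than $10j$ after the start of the stage. So (8) gives

$$\Xi_t\le k/4+P^{-8}\sum_{t'\le t}z_{t'}.\tag{10}$$

Next we bound $z_t$. Gates whose stages of a given kind start at time $t$ form an antichain. First stages starting at $t$ therefore contribute at most $2(k+\Xi_t)$. Second and third stages contribute at most $k+\Xi_t$ each.

For stages that started earlier, view the stages as a tree. The third stage of a gate is the parent of the first stages of its children. The children of a stage $b$ start at least $10j$ after $b$. At each vertex, their total weight is at most $P^{2j}$ times the weight of $b$.

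Suppose $v$ is fresh at such a child but not at $b$. Then, between $M_{t-1}$ and $M_t$, either the load rose by a factor of at least $e^\gamma$ (if $b$ is a first stage), or some $y_S(v)$ changed by at least $\gamma$ (if $b$ is a third stage). In both cases the feature of $b$ has gap at least $\gamma^2/2$.

If $v$ was not fresh at $b$ at time $t-1$ either, this feature already occurs in $\Gamma_{t-1}$. Its coefficient is at least $P^{-h_b-j}$ times the present weight of $v$. Applying (9) at time $t-1$ yields

$$z_t\le4(k+\Xi_t)+P^{-8}(z_t+Pz_{t-1})+2P^{-6}k/\gamma^2 .$$

Together with (10), this gives $z_t\le9k$ and $\Xi_t\le k/2$ by induction. □

The next lemma shows that an unsuccessful recursive call makes progress.

**Lemma 3.** *After Step 2, and for any later contents of the store, every $M\in\Pi_t$ satisfying 2(a) extends to a point of $\Pi_{t+1}$.*

*Proof.* Fix a gate expanded at time $t$, and mark values at $M_t$ with $\circ$. If it has no cells, take $\Psi^+=\Psi$. Otherwise let $D_g$ be the gap of the expression in parentheses in (7). By (9),

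$$\sum_gP^{12j}D_g\le k.\tag{11}$$

*Few vertices move.* The quantum Pinsker inequality states that the gap of $\operatorname{tr}(\rho\ln\rho)$ is at least $\frac12\|\rho-\rho^\circ\|_1^2$, in the trace norm. Let

$$Z(u,v)=\sqrt{\hat\omega(u)\hat\omega(v)}\,(K-K^\circ)(u,v),\qquad |Z|=(Z^2)^{1/2}.$$

On the support of $\hat\omega$, put

$$e(v)=|\Psi(v)-\Psi^\circ(v)|+3|Z|(v,v)/\hat\omega(v).$$

We have $|Z(u,v)|^2\le|Z|(u,u)\,|Z|(v,v)$. Hence $r(q,v)$ changes by at most $e(q)+e(v)$ from $M_t$ to $M$, and $\varphi(q)$ changes by at most $e(q)$. By Pinsker and Cauchy–Schwarz,

$$\sum_v\hat\omega(v)e(v)\le10s\sqrt{|\hat\omega|D_g}.$$

Call a cell *intact* if $\mathbb E_{\lambda_S}e\le W$. Call a vertex $v$ in the support of $\omega_g$ *good* if $e(v)\le W$ and $S^*(v)$ is intact. The vertices with $S^*(v)=S$ lie in $S\cup N_S$. By properties 2 and 3 of Lemma 1, the vertices that are not good have $\omega_g$-weight at most

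$$\frac9W\sum_v\hat\omega(v)e(v)\le90P^j\sqrt{|\hat\omega|D_g}.\tag{12}$$

*The extension.* For an intact cell, admissibility of the measure of $g$ supplies admissible $(\lambda_S,X)$- and $(\lambda_S,Y)$-children. Multiply them by $TL'$ and $L'$, and assign them to $X_S$ and $Y_S$. By (2) and (5), the mass at $X_S$ is at most $2T^2(\sigma+W/s)\le1$. The mass bound at $Y_S$ and (G1) also follow from (2).

Set $b_S=\mathbb E_{\lambda_S}\Psi(q)+o_S$. Then

$$F_S(v)=\mathbb E_{\lambda_S}[\Psi(q)-L'd(v,q)]+o_S .$$

This function is $L'$-Lipschitz. It satisfies (G2) because $\Psi$ is $(L'-\gamma)$-Lipschitz and $L'\le 2$. For every other cell, use zero measures and $b_S=-2s$.

Let $\Psi^+(v)$ be the least number that satisfies (G4) and is at least

$$\max\{\Psi(v)-2\Delta,\ \max_SF_S(v)-7W\}.$$

This rule is monotone in $\Psi(v)$ and the $F_S(v)$, and it commutes with adding a constant to all of them. Hence (G3) holds. Any value of at least $\max_SF_S(v)+3W$ satisfies (G4), so (G2) holds.

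*Constraint (8).* Let $v$ be good, and let $n_v=|\{S:v\in N_S\}|$. Intact cells satisfy $|F_S(v)-F^\circ_S(v)|\le2W$, and the other cells have $y_S(v)=0$. Thus $F_{S^*(v)}(v)\ge\max_SF_S(v)-4W$. By Lemma 1, $\max_SF_S(v)-7W\ge\Psi(v)-2\Delta$.

All $y_S(v)$ are at most 10. A positive $y_S(v)$ implies $F^\circ_S(v)\ge F^\circ_{S^*(v)}(v)-14W$, so at most $n_v$ cells other than $S^*(v)$ have one.

If $100(n_v+1)\le P^j$, then $\Psi^+(v)=\max_SF_S(v)-7W$, and the second term of $E_g(v)$ vanishes. Otherwise that term is at most $10P^j\le2000n_v$. In both cases $E_g(v)\le2100n_v$. By Lemmas 1 and 2, good vertices contribute at most $2100\zeta\cdot2k\le\gamma k/2$ to (8).

Every vertex has $E_g(v)\le P^{3j}$. By (11), (12) and Lemma 2, the remaining vertices contribute at most

$$\sum_gP^{5j}\sqrt{|\hat\omega_g|D_g}\le P^{-1}\sqrt{2k(t^*+1)\cdot k}\le\gamma k/2 .\qquad\square$$

**Lemma 4.** *SEARCH$(0)$ runs in polynomial time. If it does not succeed, it yields outcome (b) of Theorem 2.*

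*Proof.* On $\Pi_t$, the function $\Gamma_{t-1}$ varies by at most $kP^{1-t}$. By Lemma 2, the terms added at time $t-1$ vary by at most $O(\log n)kP^{1-t}$. By Lemma 3, each return of SEARCH$(t+1)$ either empties $\Pi_t$ or raises $\min\Gamma_t$ by at least $kP^{-t}$.

Each call therefore makes at most $P^2$ recursive calls, and there are $P^{O(t^*)}=n^{O(1)}$ calls in total. Positive weights are at least $n^{-O(1)}$. So by Lemma 2, each execution of Step 2 creates polynomially many cells. The store and all programs thus have polynomial size.

If SEARCH$(0)$ returns, no admissible root measure satisfies (3). Let $Q$ consist of all $(\varphi',x')$ for which some admissible root measure has $\|\varphi-n^2\varphi'\|_\infty\le1$ and $x\le x'$. This set has the required properties. □

### 3.4 Rounding a Successful Solution

Fix $M_{t^*}$. For each gate we construct a random function $f_g$ on its relevant vertices, such that $|f_g-\Psi|\le3\Delta$ always. At a leaf, $f_g=\Psi$.

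At any other gate, construct the functions of its children independently. Let $j'=\max\{j-1,1\}$ and $\varpi=3B^{-9-j'}s$. For each cell, take a $\varpi$-periodic union $I$ of intervals of length $\varpi/T$, with a uniformly random offset. Put $\psi(z)=\int_0^z\mathbf 1_I$. This map is monotone and 1-Lipschitz, and $|\psi(z)-z/T|\le\varpi/T$.

The *options* at $g$ are its cells and its successor:

- Cell $S$ has *score* $F_S$ and *realization* $b_S-f_{Y_S}-\psi(f_{X_S})$.
- The successor has score $\Psi^+$ and realization $f_{g^+}$.

Each realization is within $\eta W$ of its score, where $\eta=3/\sqrt B$. Call an option *close* at $v$ if its score is within $W$ of the best score at $v$. If $v$ is relevant at $g$, it is relevant at the gates of all close options.

Give the options independent exponential shifts of mean $W/(4\ln((n+1)/\gamma))$, conditioned on all shifts being at most $W/4$. Let $f_g(v)$ be the largest shifted realization of a close option. By (G2), $|f_g-\Psi|\le3\Delta$.

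Call an option a *candidate* at $v$ if its shifted score is within $2\eta W$ of the best shifted score. The option attaining $f_g(v)$ is a candidate. Before conditioning, memorylessness shows that an option is a candidate with at most $e^\gamma$ times the probability that it is best. The conditioning event has probability at least $1-\gamma$. So the expected number of candidates is at most $e^{3\gamma}$.

**Lemma 5.** *For some $\beta=O(B\log n)$, the arcs violated by the root function with respect to $\beta\ell$ have expected weight $O(B^{16}t^*k)$.*

*Proof.* Consider an arc $a=uv$ of the digraph of $g$, with both ends relevant. We define random variables $H,J\ge0$ with $f_g(v)-f_g(u)\le H+J$. We track

$$\mathrm{cost}_g=\mathbb E\big[\mathbf 1_{J>0}+B^{14}J/s\big],\qquad \mathrm{mom}_g=\mathbb E\,e^{H/(8B\ell_a)}-1 .$$

*Case 1: $g$ is a leaf.* By (1), we can take $H=4\ell_a$ and $J=2sx_a$. The cost is at most $1+2B^{14}x_a$. It is zero if $s<1$, since all assignments are then zero.

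*Case 2: $g$ is not a leaf and $d(u,v)>W/20$.* The increment is at most $2d(u,v)+6\Delta\le B\,d(u,v)$. If $sx_a\le2\ell_a$, take $H=4B\ell_a$ and $J=0$. Otherwise take $H=0$ and $J=2Bsx_a$. Then $sx_a>W/40$, so the cost is at most $B^{15+j}x_a$.

In both cases $\mathrm{mom}_g\le1$.

*Case 3: $g$ is not a leaf and $d(u,v)\le W/20$.* Consider the option attaining $f_g(v)$. By (G3), its score at $u$ is at least its score at $v$ minus $W/10$.

If it is not close at $u$, the best score at $u$ exceeds its score at $v$ by at least $0.9W$. Then $f_g(v)\le f_g(u)$, and we take $H=J=0$.

Otherwise the increment of $f_g$ is at most that of this option's realization. For the successor we inherit its $H$ and $J$. For a cell we use the variables of the reversed arc at $X_S$ and $Y_S$. With $z=f_{X_S}(v)$, set

$$H=H_Y+\psi(z+H_X)-\psi(z),\qquad J=J_Y+\psi(z+H_X+J_X)-\psi(z+H_X).$$

The map $\psi$ shrinks an interval by the factor $T$ in expectation. It is non-constant on an interval of length $l$ with probability at most $1/T+l/\varpi$. Summing over the options at whose gates $u$ and $v$ are both relevant gives

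$$\mathrm{cost}_g\le\mathrm{cost}_{g^+}+\sum_S\Big(\mathrm{cost}_{Y_S}+\frac{1+B^{j'-2}}T\,\mathrm{cost}_{X_S}\Big).\tag{13}$$

By convexity and independence, the moment of a cell is at most $(1+\mathrm{mom}_{Y_S})(1+\mathrm{mom}_{X_S}/T)-1$. The candidates are independent of the realizations. Summing over candidates shows that the bound on $\mathrm{mom}$ grows by a factor of at most $e^{4\gamma}$ per level. It is therefore at most $e$ at the root.

Hence $\Pr[H>\beta\ell_a]\le n^{-4}$ for a suitable $\beta=O(B\log n)$. These events contribute at most $n^{-2}\le k$ to the expected weight.

It remains to unroll (13). On the path from the root to a gate $g$, let $n_X$ and $n_Y$ count the steps to $X$-gates and $Y$-gates. Let $G$ be the sum of the indices of the gates from which the path moves to a successor.

Each step that lowers the index from $i+1$ to $i$ can be matched with an earlier successor step from index $i$. It follows that the coefficient $u_g$ of $\mathrm{cost}_g$ satisfies $u_g\le2T^{-n_X}B^G$, and that

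$$j-1\le G,\qquad h\le50(n_X+n_Y+2G).$$

By definition, we also have

$$\kappa_g\ge\tfrac12T^{-n_X}P^G,\qquad\iota_g=n^{-3}2^{-n_X-n_Y}P^G.$$

In particular, $u_gB^{j-1}\le4\kappa_g$.

At a leaf with $s\ge1$ we have $n_Y\le\log_T(n^2/\sigma)$ and $h>h^*$. For large $c_0$ this gives

$$u_g/\iota_g\le2n^3\,2^{n_Y}B^{-2(n_X+G)}\le n^{-2}.$$

So at each gate, the arcs in Cases 1 and 2 with head $v$ contribute at most $4B^{16}m_g(v)$ to the weighted cost. Gates with the same birth time form an antichain. By Lemma 2, the loads of all relevant pairs $(g,v)$ sum to $O(t^*k)$. □

The root function is within $3B^{-10}n^2/\sigma\le\varepsilon n^2/2$ of $\varphi$. Divide it by $n^2$, double $\beta$, and resample until the violated weight is at most twice the bound of Lemma 5. By (3), this gives outcome (a). Theorem 2 is proved.

## 4 Negative Cycle Deletion Problem

In this section $n$ is again the number of vertices.

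**Ball Growing.** We use a weighted form of the decompositions in [9, 13]. Let $d$ be a directed distance satisfying the triangle inequality, and let $\Delta>0$. Let $\omega$ be positive vertex weights with $\omega(V)/\min\omega\le m^{O(1)}$. Put $L=\lceil\log_2(\omega(V)/\min\omega)\rceil+1$ and $\sigma=\Delta/L^2$.

Start with $U=V$. Suppose some out-ball or in-ball of radius $\Delta$, centered in $U$ and restricted to $U$, has weight at most $\omega(U)/2$. Since $(1+1/L)^{L^2}\ge2^L$, it contains concentric balls $I\subseteq O$ whose radii differ by $\sigma$ and which satisfy $\omega(O)\le(1+1/L)\omega(I)$.

Call $(I,O)$ a *shell*, and recurse on $U\setminus I$ and on $O$. Put $O$ second for an out-ball and first for an in-ball. If there is no such ball, $U$ is a *part*.

A walk in $U$ *crosses* an out-shell if it has a subwalk from $I$ to $U\setminus O$ whose other vertices lie in $O$. For in-shells, reverse the direction.

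**Lemma 6.**

1. *Each part has diameter at most $2\Delta$.*
2. *The parts have total weight at most $3\omega(V)$, and the sets $O$ have total weight $O(L)\omega(V)$.*
3. *A cycle crossing no shell lies in one part.*
4. *The vertex sequence of a walk of $d$-length at most $\sigma$ splits into consecutive blocks that lie in parts of increasing order.*

*Proof.* In a part, every out-ball of radius $\Delta$ meets every in-ball of radius $\Delta$. This gives 1.

The quantity $\omega(U)(1+1/L)^{\log_2(\omega(U)/\min\omega)}$ is at least the sum of its values at $O$ and $U\setminus I$. So every antichain of the recursion has weight at most $e\,\omega(V)$. Each branch enters at most $L$ sets $O$. This gives 2.

A walk that does not cross an out-shell stays in $O$ after its first visit to $I$. In-shells are symmetric. This gives 3 and 4. □

**One Scaling Round.**

**Lemma 7.** *Suppose that all costs are multiples of $1/4$ and at least $-1$, that no loop is negative, and that $w_a\in\{1,\dots,m^4\}$. In expected polynomial time we can delete arcs of weight $(\log m)^{O(1)}(\mathrm{OPT}+1)$ so that every remaining cycle has mean cost at least $-1/4$.*

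*Proof.* Discard isolated vertices. After an optimal deletion, there is a feasible potential $p$ whose values are multiples of $1/4$ in $[-n,0]$.

*The outer loop.* For $K=0,1,\dots$, consider consistent probability distributions of such values on all triples of vertices, subject to

$$\sum_aw_a\Pr[p\text{ violates }a\text{ with respect to }c]\le K.$$

Take the feasible point of least Euclidean norm, and put $x_a=\Pr[p\text{ violates }a]+1/w(A)$.

We run the procedure below, which calls Theorem 2 polynomially often. Each call has $\varphi^\circ=\mathbb E\tilde p$ for a function $\tilde p$ each of whose values depends on at most two values of $p$. Each arc in a call is of one of two kinds:

- it has $x^\circ=x_a$, and $\tilde p$ violates it only if $p$ violates $a$;
- it has $x^\circ=0$, and $\tilde p$ never violates it.

If a call has outcome (b), add the constraint $(\varphi^\circ,x^\circ)\in Q$ to the program and restart. This constraint holds for every actual potential. It also excludes an inverse-polynomial neighborhood of the current point, so the least squared norm rises by an inverse polynomial.

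After polynomially many restarts, either the procedure finishes, or the program becomes infeasible and we increase $K$. Thus it finishes with $K\le\mathrm{OPT}$. We take the size parameter of Theorem 2 to be a sufficiently large polynomial in $m$, so that all additive errors sum to at most 1. Ball growing uses $\omega(v)=\sum_{a\ni v}w_ax_a$, for which $\omega(V)\le2(K+1)$.

*Phases.* Let $\delta=1/(8(\log_2n+1))$, and start with $\theta=0$. For $N=1,2,4,\dots\le n$, assume that no remaining cycle with at most $N$ arcs is negative for $c+\theta$. Call a cycle *bad* if it has at most $2N$ arcs and is negative for $c+\theta+2\delta$.

We destroy all bad cycles and increase $\theta$ by $2\delta$. At the end $\theta\le1/4$, as required. Note that a bad cycle has more than $N$ arcs. Its length under $c+2\ge1$ is less than $4N$.

*Step 1: confining bad cycles.* Apply Lemma 6 with $\Delta=1/1000$ and

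$$d(u,v)=\mathbb E\min\{(p(v)-p(u))_+,s\}/s,$$

where $s$ is fixed below. For an out-shell with center $q$, call Theorem 2 on the arcs with tail in $O$. Use

$$\tilde p(v)=\min\{(p(v)-p(q))_+,s\}/s,\qquad\ell=(c+2)/s,\qquad\varepsilon=\sigma/4.$$

Delete the arcs violated with respect to $\beta\ell$. For an in-shell, use the arcs with head in $O$ and $\tilde p(v)=1-\min\{(p(q)-p(v))_+,s\}/s$.

The returned function rises by at least $\sigma/2$ along a crossing subwalk. With $s=10\beta N/\sigma$, no remaining bad cycle can cross a shell. Each bad cycle therefore lies in a part $U$. By Lemma 6, the deleted weight is $(\log m)^{O(1)}\omega(V)$.

Treat each part $U$ separately. Fix $q\in U$ and write $D_v=p(v)-p(q)$. By Markov's inequality,

$$\Pr[|D_v|>s/8]\le0.032\quad\text{for all }v\in U.\tag{14}$$

*Step 2: unrolling bad cycles.* Apply Lemma 6 to the remaining subgraph on $U$. Use its shortest-path distances under $c+2$, and $\Delta=\delta N/4$. Denote the resulting shell width by $\sigma'$, and let $c'=c+\theta+\delta$.

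No part of this decomposition contains a $c'$-negative cycle. Otherwise, by traversing that cycle repeatedly and averaging, we find a walk with $\lceil N/2\rceil$ arcs and $(c+\theta)$-cost below $-\delta N/2$. Close it by a path of $(c+2)$-length at most $\delta N/2$. This gives a closed walk with at most $N$ arcs that is negative for $c+\theta$, a contradiction.

Repeat the ordered list of parts $\lceil4N/\sigma'\rceil+1=(\log m)^{O(1)}$ times, and call the result $Y_1,Y_2,\dots$. Build a network $H$ with a vertex $(v,i)$ for each $v\in Y_i$. For each remaining arc $a=uv$ within $U$ and each $i$ with $u\in Y_i$, add:

- a vertex $(a,i)$, which counts as a copy of $v$;
- an arc $(u,i)\to(a,i)$ with cost $c'_a$ and $x^\circ=x_a$;
- arcs $(a,i)\to(v,i')$ with cost 0 and $x^\circ=0$, for all $i'\ge i$ with $v\in Y_{i'}$.

All these arcs have weight $w_a$. Whenever we delete one of them, we delete $a$ from $G$.

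The network $H$ has no negative cycle, and $w\cdot x^\circ\le(\log m)^{O(1)}\omega(U)$. Split the vertex sequence of a bad cycle greedily into segments of length at most $\sigma'$. Lemma 6 then lifts the cycle to a walk in $H$ between two copies of one vertex.

*Step 3: aligning the copies.* For $r\ge s$, let $[z]_r$ be $z$ truncated to $[-r,r]$. The function $z\mapsto\mathbb E[D_v-z]_r$ is non-increasing and 1-Lipschitz. By (14), its slope is at most $-0.96$ for $|z|\le7r/8$, and its absolute value at 0 is at most $0.16r$. So it has a zero $z_v^r$ with $|z^r_v|\le r/6$.

Start with a feasible potential $\pi$ on $H$ satisfying $|\pi|\le|V(H)|$. Choose $r=2^is$ with $i=O(\log m)$ and $|\pi|\le r/2$. Fix an inverse-polynomial $\tau>0$. In iteration $t=1,2,\dots$, give each remaining arc $yy'$ the length

$$\ell_{yy'}=\big(\mathrm{cost}(yy')+t\tau-\pi(y')+\pi(y)\big)/(2r).$$

Call Theorem 2 with $\varepsilon=\delta N/(16s)=(\log m)^{-O(1)}$ and

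$$\tilde p(y)=\big([D_v-\pi(y)]_r+r\big)/(2r)\quad\text{for each copy }y\text{ of }v.$$

Truncation is monotone and 1-Lipschitz, and $c'\ge c$, so the call has the form required above. Delete the arcs violated with respect to $\beta\ell$, and add $(2rf-r)/\beta$ to $\pi$.

Afterwards $\pi(y')-\pi(y)\le\mathrm{cost}(yy')+t\tau$ on all remaining arcs. In particular, the next lengths are at least $\tau/(2r)$.

Let $E$ be the maximum of $|\pi(y)-z_v^r|$ over all copies $y$ of all vertices $v$. Initially $E\le2r/3$, and while this holds we have $|\pi|\le 7r/8$. So one iteration replaces $E$ by at most

$$(1-0.96/\beta)E+2r\varepsilon/\beta .$$

After $O(\beta\log(1/\varepsilon))$ iterations, $E\le4r\varepsilon$ and hence $|\pi|\le r/4$. We then halve $r$, and continue until the iterations for $r=s$ are complete.

There are $(\log m)^{O(1)}$ iterations in total, so we may choose $\tau$ with $t\tau\le\delta/4$ throughout. At the end, the potentials of two copies of a vertex differ by at most $8s\varepsilon=\delta N/2$.

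Suppose that a bad cycle with $l>N$ arcs survives. Its lift has $2l$ arcs and cost less than $-\delta l$. Along it, $\pi$ falls by more than $\delta l/2>\delta N/2$, a contradiction.

Steps 2 and 3 delete weight $(\log m)^{O(1)}\omega(U)$, apart from the additive errors. Summing over all parts and phases proves the lemma. □

**Proof of Theorem 1.** We may assume that $m$ is large. Delete all negative loops and all arcs of weight zero. If a negative cycle remains, guess the largest weight $w^*$ in an optimal solution. Replace $w_a$ by $\lceil mw_a/w^*\rceil$ if $w_a\le w^*$, and by $m^4$ otherwise. The new optimum lies between 1 and $\min\{m^2,\,2m\,\mathrm{OPT}/w^*\}$.

Maintain a potential under which all remaining reduced costs are at least $-D$, starting with $D=C$. Divide the reduced costs by $D$, and round them up to multiples of $1/4$. This does not increase the optimum. Now apply Lemma 7. It deletes weight less than $m^4$, and hence no arc of original weight above $w^*$.

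Every remaining cycle now has mean cost at least $-D/2$. A shortest-path computation therefore lets us halve $D$. After $O(\log(nC))$ rounds we have $D<1/n$. Since the original costs are integral, no negative cycle remains. In the original weights, the deleted arcs weigh $(\log m)^{O(1)}\log(C+2)\cdot\mathrm{OPT}$. □

## References

[1] S. Arora and S. Kale. A combinatorial, primal-dual approach to semidefinite programs. In *Proc. STOC*, 2007.

[2] G. Baier, T. Erlebach, A. Hall, E. Köhler, P. Kolman, O. Pangrác, H. Schilling, and M. Skutella. Length-bounded cuts and flows. *ACM Transactions on Algorithms*, 7(1), 2010.

[3] A. Banerjee, S. Merugu, I. Dhillon, and J. Ghosh. Clustering with Bregman divergences. *Journal of Machine Learning Research*, 6, 2005.

[4] S. Basu, T. Lianeas, and E. Nikolova. New complexity results and algorithms for the minimum tollbooth problem. In *Proc. WINE*, 2015. arXiv:1509.07260.

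[5] K. Bérczi, A. Göke, L. M. Mendoza-Cadena, and M. Mnich. Resolving infeasibility of linear systems: a parameterized approach. arXiv:2209.02017, 2022.

[6] R. Carr, L. Fleischer, V. Leung, and C. Phillips. Strengthening integrality gaps for capacitated network design and covering problems. In *Proc. SODA*, 2000.

[7] A. V. Goldberg. Scaling algorithms for the shortest paths problem. *SIAM Journal on Computing*, 24(3), 1995.

[8] V. Guruswami and A. K. Sinop. Faster SDP hierarchy solvers for local rounding algorithms. In *Proc. FOCS*, 2012.

[9] B. Haeupler, Y. Jiang, and T. Saranurak. Deterministic negative-weight shortest paths in nearly linear time via path covers. arXiv:2511.08551, 2025.

[10] T. Harks, G. Schäfer, and M. Sieg. Computing flow-inducing network tolls. Manuscript.

[11] D. Hearn and M. Ramana. Solving congestion toll pricing models. In *Equilibrium and Advanced Transportation Modeling*, pages 109–124. Kluwer, 1998.

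[12] E. Lee. Improved hardness for cut, interdiction, and firefighter problems. In *Proc. ICALP*, 2017. arXiv:1607.05133.

[13] J. Li. Deterministic padded decompositions and negative-weight shortest paths. arXiv:2511.07859, 2025.

[14] G. Miller, R. Peng, and S. C. Xu. Parallel graph decompositions using random shifts. In *Proc. SPAA*, 2013.

[15] H. Sherali and W. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM Journal on Discrete Mathematics*, 3(3), 1990.
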